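# Significance Tests with Smooth Neural Networks: A Short Proof of the Error Bound and a Disproof of the Limit Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fallahgoul, Franstianto and Lin state an error bound for least squares over smooth fixed-depth networks, and a nonzero limit law for a gradient-based significance statistic. I prove a slightly sharper error bound from one exponential moment and one rounding of the parameters. It assumes bounded noise and weights, with biases either bounded or, for monotone Lipschitz activations, free. The limit law, their main result, is false as stated. If each node has bounded bias and $\ell_1$-bounded weights, the approximation error vanishes, and the width grows at least polynomially, then the normalized statistic tends to zero under the null.

## 1 Introduction

How much probability theory does a significance test for a neural network require? Fallahgoul, Franstianto and Lin (henceforth FFL) proceed in two stages. Their Theorem 3.1.1 bounds the error of a least squares multi-layer perceptron (MLP). Their Theorems 3.2.1–3.2.3 divide by this bound and assert limits described by the maximizer of a Gaussian process. They single out Theorem 3.2.3 as the main result. All numbering refers to their working paper.

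I do not give a simpler proof of Theorem 3.2.3 as stated, because it is false. I prove the first stage in full and determine what survives of the second.

### 1.1 Primary contributions

The first contribution is an elementary proof of the error bound (Theorem 3.1), under each of the three readings of FFL's weight constraint in Subsection 2.3. One random variable controls the population error, the empirical error and the fluctuation of the approximating network together. The only probabilistic tools are Markov's inequality and a union bound. The result holds for every $n\ge3$ and every confidence level, and FFL's $\ln\ln n$ term disappears.

The second contribution concerns the limit law.

- Theorem 3.2 gives a short proof of the Gaussian limit under an additional maximization condition.
- Theorem 3.3 shows that FFL's statements, which omit that condition, are false whenever some network depends on the tested variable.
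- Theorem 3.4 shows that the true null limit is zero, assuming nodewise $\ell_1$ bounds, bounded biases, vanishing approximation error and at least polynomial width.

### 1.2 Literature review

#### 1.2.1 Estimation with neural networks

FFL follow Farrell, Liang and Misra (2021). That proof uses concentration of suprema, Rademacher contraction, chaining, a critical radius and an iteration over shells. None of these is needed here.

The shortest earlier route I know combines a finite net with Bernstein-type inequalities; see Barron (1994), Cucker and Smale (2002), Schmidt-Hieber (2020, Lemmas 4 and 5) and Ou and Bölcskei (2024). My proof belongs to this family, and its parameter rounding is standard. Giving the empirical square more weight than the population square is the offset idea of Liang, Rakhlin and Sridharan (2015). Bounds of the form $\mathbb Ee^{\lambda Q}\le1$ are familiar from the central condition of van Erven et al. (2015). The further simplification here is the pair of identities (A.2). They remove the need for separate deviation bounds for the noise, the comparison of the two norms and the approximating network.

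Wang, Wang and Ziyin (2026) prove width-independent compression of networks by matching derivatives. Lemma D.1 is a variant of this principle that preserves the weight constraints.

#### 1.2.2 Significance tests

The statistic and its Gaussian limit originate with Horel and Giesecke (2020). They assume the maximization condition explicitly, as Condition 4 of their Theorem 1. FFL claim to derive it in their Appendix B.2, and this step fails. I know of no earlier disproof.

Section 2 fixes the setting, Section 3 states the results and Section 4 concludes. The proofs are in the appendices, followed by the standard theorems they use.

## 2 The setting

### 2.1 Regression framework

We observe $n\ge3$ independent copies of $(X,Y)$, where
$$Y=f_\star(X)+\varepsilon,\qquad X\in\mathcal X=[-1,1]^d,\qquad \|f_\star\|_\infty\le2M,\qquad M\ge1 .$$
The noise is centered and independent of $X$, and $|\varepsilon|\le1$. Let $P$ be the law of $X$ and $\mathbb E_n$ the sample mean. Write $\|g\|^2=\mathbb Eg(X)^2$ and $\rho_n^2(g)=\mathbb E_ng(X)^2$.

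Subsection 3.2 uses three more assumptions. The law $P$ has a continuous, strictly positive density. The variance $\sigma^2=\mathbb E\varepsilon^2$ is positive. The target $f_\star$ lies in the Sobolev space $\mathbb H=H^s((-1,1)^d)$, where $s=\lfloor d/2\rfloor+2$. FFL's binary tree assumption is never needed.

### 2.2 The hypotheses

Fix a coordinate $j$ and put
$$\mathcal T[f]=\|\partial_jf\|^2,\qquad \mathcal T_n[f]=\rho_n^2(\partial_jf).$$
The null hypothesis is $\mathcal T[f_\star]=0$ and the alternative is $\mathcal T[f_\star]>0$.

### 2.3 Deep neural networks

Let $\psi:\mathbb R\to[-b,b]$ be infinitely differentiable, with $b\ge1$. A hidden node maps the preceding layer $z$ to $\psi(w\cdot z+c)$, and the output node maps it to $w\cdot z+c$. The class $\mathcal N_H$ consists of the networks $f$ with $L$ hidden layers of width $H$ that satisfy $\|f\|_\infty\le M$ and a weight constraint.

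FFL state an $\ell_1$ bound $Mb$ on the weights of a node. Their proof also accommodates entrywise bounds, and it invokes a covering theorem for Lipschitz, nondecreasing activations. I therefore allow any of the following constraints, imposed at every node:

- **(A)** $\|w\|_1\le Mb$ and $|c|\le Mb$.
- **(B)** $\|w\|_\infty\le Mb$ and $|c|\le Mb$, with $\psi$ Lipschitz.
- **(C)** $\|w\|_\infty\le Mb$ and $c$ free, with $\psi$ Lipschitz and monotone.

Remark A.3 shows that free biases cannot be combined with an arbitrary smooth $\psi$.

Let $\hat f_n$ minimize $\mathbb E_n(Y-f(X))^2$ over $\mathcal N_{H_n}$. The approximation error, which FFL call $\epsilon_n$, is
$$a_n=\inf_{f\in\mathcal N_{H_n}}\|f-f_\star\|_\infty .$$

## 3 Inference for smooth MLPs

### 3.1 Consistency

**Theorem 3.1 (Error bound).** *Assume (A), (B) or (C). There is $C=C(d,M,b,\psi)$ such that, for all $n\ge3$ and $p>0$, with probability at least $1-e^{-p}$,*
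$$\|\hat f_n-f_\star\|^2+\rho_n^2(\hat f_n-f_\star)\le5a_n^2+C\,\frac{H_n^2L^2\ln(H_nLn)+p}{n}.$$
*The same holds if $\mathcal N_{H_n}$ is replaced, in the definitions of $\hat f_n$ and $a_n$, by any nonempty deterministic subclass.*

Taking square roots bounds both errors by
$$U_n=C'\left(\sqrt{\frac{H_n^2L^2\ln(H_nLn)}{n}}+\sqrt{\frac{\ln\ln n+p}{n}}+a_n\right)\tag{1}$$
for every sufficiently large constant $C'$. This is FFL's Theorem 3.1.1.

### 3.2 Test statistics

FFL's index set consists of the functions in the span of $f_\star$ and the networks whose $\mathbb H$-norm and $L^2(P)$-norm are at most fixed positive radii. Let $K$ be its closure in $C^1(\mathcal X)$. The set $K$ is bounded in $\mathbb H$ by weak compactness, and compact in $C^1$ by Sobolev embedding. Hence it is also the $L^2(P)$-closure, and the two topologies agree on it.

Let $\mathbb G$ be the continuous centered Gaussian process on $K$ with covariance $4\sigma^2\mathbb E[h_1(X)h_2(X)]$. Appendix B constructs it and shows that its maximizer $h^{\max}$ is almost surely unique. By continuity, a maximizer over FFL's set is also one over $K$.

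Suppose that the three terms in (1) tend to zero. FFL's Theorems 3.2.1–3.2.3 then assert, under the null, that
$$U_n^{-1}(\hat f_n-f_\star)\xrightarrow{d}h^{\max},\qquad U_n^{-2}\mathcal T[\hat f_n]\xrightarrow{d}\mathcal T[h^{\max}],\qquad U_n^{-2}\mathcal T_n[\hat f_n]\xrightarrow{d}\mathcal T[h^{\max}].\tag{2}$$
Their argument studies the centered process
$$\mathbb G_n(h)=\sqrt n\,(\mathbb E_n-\mathbb E)\big(2\varepsilon h(X)-U_nh(X)^2\big).$$
For maximizers of this process the conclusion is correct.

**Theorem 3.2 (Limit for maximizers of the centered process).** *Let $U_n\to0$, and let $h_n$ be random elements of $K$ such that*
$$\mathbb G_n(h_n)\ge\max_K\mathbb G_n-o_P(1).\tag{3}$$
*Then $h_n\xrightarrow{d}h^{\max}$ in $C^1(\mathcal X)$, and both $\mathcal T[h_n]$ and $\mathcal T_n[h_n]$ converge in distribution to $\mathcal T[h^{\max}]$.*

If $h_n=U_n^{-1}(\hat f_n-f_\star)$ met these hypotheses, (2) would follow. However, for $f=f_\star+U_nh$,
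$$\mathbb E_n\big[\varepsilon^2-(Y-f(X))^2\big]=\frac{U_n}{\sqrt n}\Big(\mathbb G_n(h)-\sqrt n\,U_n\|h\|^2\Big).$$
Least squares thus maximizes $\mathbb G_n$ minus a penalty whose coefficient $\sqrt n\,U_n$ diverges. Condition (3) ignores that penalty.

**Theorem 3.3 (Failure of the stated limit).** *Assume (A), (B) or (C), and suppose that some network depends on $x_j$, as happens for $\psi=\tanh$. Then $\mathbb P(\mathcal T[h^{\max}]>0)>0$, and each convergence in (2) holds for at most one value of $C'$.*

Every sufficiently large $C'$ is admissible in FFL's Theorem 3.1.1, so their three limit theorems are false as stated. The next result shows that a special choice of $C'$ does not save them.

**Theorem 3.4 (The true limit).** *Assume (A), with $L$ fixed, $a_n\to0$ and $H_n\ge n^\kappa$ for some $\kappa>0$. Then*
$$\|\hat f_n-f_\star\|_{C^1}=O_P(n^{-1/2+\eta})\quad\text{for every }\eta>0.\tag{4}$$
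*For every $C'>0$, the following hold.*

1. *Under the null, all three left-hand sides in (2) tend to zero in probability.*
2. *Under a fixed alternative, if $U_n\to0$, then $U_n^{-2}\mathcal T_n[\hat f_n]\to\infty$ in probability.*

*Both conclusions persist if $a_n$ in (1) is replaced by an upper bound.*

For a concrete counterexample to (2), take (A) with $\psi=\tanh$, $f_\star=0$, uniform covariates and noise, and $p=\ln n$. Use FFL's suggested approximation bound $n^{-0.17}$ and the corresponding width $H_n=\lceil n^{0.34}\rceil$. Their hypotheses hold, yet the normalized statistic tends to zero for every $C'$.

## 4 Conclusion

FFL's error bound follows from a finite net and a single exponential moment. Under the assumptions of Theorem 3.4, that bound exceeds the actual error by a power of $n$, so it cannot normalize a nonzero limit. If also $U_n\to0$, rejecting when $\mathcal T_n[\hat f_n]>cU_n^2$ is a consistent test for every fixed $c>0$. Its null rejection probability tends to zero, rather than to a prescribed level. I do not obtain a nondegenerate null law for the least squares statistic.

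## A Proof of Theorem 3.1

### A.1 One exponential moment

A *$\delta$-net* of a class is a finite set of functions, each bounded by $M$, that approximates every member within $\delta$ in the supremum norm. Put $R=3M$.

**Lemma A.1.** *Let a class of functions bounded by $M$ have a $\delta$-net of size $N$. Let $\hat f$ be a least squares estimator over the class and $f_0$ a fixed member. With probability at least $1-e^{-p}$,*
$$\|\hat f-f_\star\|^2+\rho_n^2(\hat f-f_\star)\le5\|f_0-f_\star\|_\infty^2+12R\delta+162R^2\,\frac{\ln(N+1)+p}{n}.$$

*Proof.* For $\|g\|_\infty\le R$, define
$$Q_g=\|g\|^2-2g(X)^2+6\varepsilon g(X).$$
Then $\mathbb EQ_g=-\|g\|^2$ and $|Q_g|\le R\|g\|+8R|g(X)|$. Hence $|Q_g|\le9R^2$ and $\mathbb EQ_g^2\le81R^2\|g\|^2$. Take $\lambda=1/(81R^2)$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
$$\mathbb Ee^{\lambda Q_g}\le1-\lambda\|g\|^2+81R^2\lambda^2\|g\|^2=1.\tag{A.1}$$
Independence and Markov's inequality give $\mathbb P(\mathbb E_nQ_g>t)\le e^{-\lambda nt}$.

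Set $\hat g=\hat f-f_\star$, $g_0=f_0-f_\star$ and $t=(\ln(N+1)+p)/(\lambda n)$. With probability at least $1-e^{-p}$, we have $\mathbb E_nQ_g\le t$ for $g=-g_0$ and for all $g=f-f_\star$ with $f$ in the net. Since $|Q_g-Q_{g'}|\le12R\|g-g'\|_\infty$, on this event also $\mathbb E_nQ_{\hat g}\le t+12R\delta$.

The excess loss of $f_\star+g$ is $\Delta_g=g(X)^2-2\varepsilon g(X)$. It satisfies
$$\|g\|^2+g(X)^2=Q_g+3\Delta_g,\qquad 3\Delta_g=Q_{-g}+5g(X)^2-\|g\|^2.\tag{A.2}$$
Least squares gives $\mathbb E_n\Delta_{\hat g}\le\mathbb E_n\Delta_{g_0}$. Therefore
$$\|\hat g\|^2+\rho_n^2(\hat g)\le\mathbb E_nQ_{\hat g}+\mathbb E_nQ_{-g_0}+5\|g_0\|_\infty^2\le2t+12R\delta+5\|g_0\|_\infty^2.\qquad\blacksquare$$

### A.2 Rounding the parameters

**Lemma A.2.** *Under (A), (B) or (C), the class $\mathcal N_H$ has a $1/n$-net of size $N$ with $\ln(N+1)\le CH^2L^2\ln(HLn)$, where $C=C(d,M,b,\psi)$.*

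*Proof.* There are $W\le(d+3)LH^2$ parameters. Each node has $\|w\|_1\le V$, where $V=Mb$ under (A) and $V=MbdH$ otherwise. Let $\Lambda\ge1$ be a Lipschitz constant for $\psi$, on $[-2bV,2bV]$ under (A) and on $\mathbb R$ otherwise. It does not depend on $H$ or $L$.

Under (A) or (B), divide the range of each parameter into intervals of length at most $\tau\le1$. Take two networks in the same cell of the product partition. Let $e_l$ be the largest uniform distance between corresponding nodes in layer $l$. All inputs to nodes lie in $[-b,b]$, so
$$e_0=0,\qquad e_l\le\Lambda(Ve_{l-1}+4bW\tau)\quad(1\le l\le L+1).\tag{A.3}$$

Under (C), the output bias lies in $[-2bV,2bV]$ because $\|f\|_\infty\le M$, so only the hidden biases need a different partition. Group them by the integers $\lfloor\psi(t+c)/\tau\rfloor$ for $t\in\tau\mathbb Z\cap[-bV,bV]$. Each integer is monotone in $c$, so there are at most $1+(2bV/\tau+1)(2b/\tau+1)$ groups. Within a group, $|\psi(t+c)-\psi(t+c')|\le3\Lambda\tau$ for all $|t|\le bV$. Thus (A.3) still holds.

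In every case there are at most $(5bV/\tau)^{2W}$ cells, and (A.3) gives
$$e_{L+1}\le4bW(L+1)(\Lambda V)^{L+1}\tau .$$
Choose $\tau$ to make the right side $1/n$, and pick one member of $\mathcal N_H$ from each cell that contains one. Then
$$\ln N\le2W\ln\!\big(20b^2W(L+1)n(\Lambda V)^{L+2}\big),$$
which gives the claim. $\blacksquare$

To prove Theorem 3.1, apply Lemma A.1 with this net, which also serves for any subclass. Choose $f_0$ with $\|f_0-f_\star\|_\infty^2\le a_n^2+1/n$. $\blacksquare$

**Remark A.3.** With free biases, some restriction on $\psi$ is necessary. Choose countably many $u_k\in C_c^\infty((-2,2))$ with $|u_k|\le1$ that realize every pattern of values $\pm1$ on every finite subset of $[-1,1]$. Signed sums of plateau functions on disjoint rational intervals will do. Put $\psi=\sum_ku_k(\cdot-4k)$, in the manner of Maiorov and Pinkus (1999). Take $d=L=H=1$, $f_\star=0$, uniform $X$ and $\varepsilon=\pm1$. Then $\hat f_n$ interpolates the data, so $\rho_n(\hat f_n-f_\star)=1$ almost surely for all $n$.

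## B Proof of Theorem 3.2

By Sobolev embedding, $h(x)=\langle k_x,h\rangle_{\mathbb H}$ for vectors $k_x$ of uniformly bounded norm. The Hilbert space central limit theorem gives
$$Z_n=n^{-1/2}\sum_{i=1}^n2\varepsilon_ik_{X_i}\xrightarrow{d}Z\quad\text{in }\mathbb H,$$
and $\mathbb G(h)=\langle Z,h\rangle_{\mathbb H}$ has the required covariance. Convergence in $K$ implies weak convergence in $\mathbb H$, so $\langle z,h\rangle_{\mathbb H}$ is jointly continuous on $\mathbb H\times K$. In particular, $\mathbb G$ attains its maximum on $K$. Since $\operatorname{Var}(\mathbb G(h)-\mathbb G(h'))=4\sigma^2\|h-h'\|^2$, the Kim–Pollard lemma makes the maximizer almost surely unique.

Next,
$$\mathbb G_n(h)=\langle Z_n,h\rangle_{\mathbb H}-U_n\big\langle\sqrt n(\mathbb E_n-\mathbb E)k_X,\;h^2\big\rangle_{\mathbb H}.$$
The vector $\sqrt n(\mathbb E_n-\mathbb E)k_X$ has bounded second moment, and $\sup_K\|h^2\|_{\mathbb H}<\infty$ because $\mathbb H$ is an algebra. The last term is therefore $o_P(1)$ uniformly on $K$. So (3) gives $D(Z_n,h_n)\to0$ in probability, where $D$ is the continuous function
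$$D(z,h)=\max_{u\in K}\langle z,u\rangle_{\mathbb H}-\langle z,h\rangle_{\mathbb H}.$$

The pairs $(Z_n,h_n)$ are tight. Every subsequential limit $(Z,h)$ satisfies $D(Z,h)=0$ almost surely, so $h=h^{\max}$. This proves $h_n\xrightarrow{d}h^{\max}$.

Finally, $\mathcal T$ is continuous on $C^1$. The set $\{(\partial_jh)^2:h\in K\}$ is compact in the supremum norm, so the law of large numbers, applied on finite nets, gives $\sup_K|\mathcal T_n-\mathcal T|\to0$ almost surely. Both remaining limits follow. $\blacksquare$

## C Proof of Theorem 3.3

Let $K_0=\{h\in K:\partial_jh\equiv0\}$, a compact set containing $0$. A small multiple $u$ of a network that depends on $x_j$ belongs to $K$. Every element of the closed $L^2(P)$-span of $K_0$ agrees almost everywhere with a function that does not depend on $x_j$. The continuous function $u$ therefore lies outside that span.

The map $h\mapsto\mathbb G(h)/(2\sigma)$ preserves $L^2$ inner products. Orthogonal projection thus gives $\mathbb G(u)=A+\xi$, where $A$ is measurable with respect to $\mathbb G|_{K_0}$, and $\xi$ is a nondegenerate normal variable independent of $\mathbb G|_{K_0}$. With positive probability, $\xi>\max_{K_0}\mathbb G-A$. On this event $h^{\max}\notin K_0$, so $\mathcal T[h^{\max}]>0$.

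Now suppose that one of the convergences in (2) holds for both $C'$ and $\theta C'$, where $\theta>1$. Put $S=\|h^{\max}\|^2$ for the first convergence and $S=\mathcal T[h^{\max}]$ for the others. Neither $\hat f_n$ nor $S$ depends on $C'$, so $S$ and $\theta^{-2}S$ have the same law. For every $t>0$,
$$\mathbb P(S>t)=\mathbb P(S>\theta^{2k}t)\longrightarrow0\quad\text{as }k\to\infty .$$
Hence $S=0$ almost surely, which contradicts the preceding paragraph. $\blacksquare$

## D Proof of Theorem 3.4

Here $V=Mb$, and $\Lambda$ is as in Lemma A.2. Constants may depend on $d,L,M,b,\psi,P$ and the chosen exponents, but not on $n$ or the width.

### D.1 Wide networks are close to narrow ones

**Lemma D.1.** *Assume (A).*

1. *For each $k$, all networks and their hidden node functions have $C^k$-norm at most a constant $A_k$, whatever the width.*
2. *For each $r>0$ there is $C_r$ such that, for all $H\ge1$, every network of any width is within $C_rH^{-r}$ of $\mathcal N_H$ in the supremum norm.*

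*Proof.* If the nodes in one layer have $C^k$-norm at most $A$, then $\|w\cdot z+c\|_{C^k}\le V(A+1)$. This function takes values in $[-2bV,2bV]$, where each derivative of $\psi$ is bounded. The chain rule and induction over the layers prove part 1.

For part 2, fix $k\ge rdL$ and divide $\mathcal X$ into $m^d$ equal cubes. Let $\Pi$ replace a function, on each cube, by its Taylor polynomial of degree less than $k$ at the center. This linear map has rank $q\le Cm^d$. By part 1, $\|z-\Pi z\|_\infty\le Cm^{-k}$ for every hidden node function $z$.

Consider a node in layers $2,\dots,L+1$, with weights $w$ and input functions $z_i$. Apply Carathéodory's theorem to the vectors $\operatorname{sign}(w_i)\Pi z_i$. It gives $w'$ with at most $q+1$ nonzero entries such that
$$\|w'\|_1\le\|w\|_1,\qquad\sum_iw_i'\Pi z_i=\sum_iw_i\Pi z_i .$$
Consequently $\|(w-w')\cdot z\|_\infty\le2VCm^{-k}$.

Make all these replacements, computing each from the original network. The layerwise errors satisfy $e_1=0$ and $e_l\le\Lambda V(e_{l-1}+2Cm^{-k})$. So the output changes by some $e=O(m^{-k})$. Multiplying the output weights and bias by $M/(M+e)$ restores the bound $M$, at a further cost of at most $e$.

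At most $(q+1)^L$ nodes in any hidden layer now have a path to the output. Delete the others. For large $H$, choose $m$ of order $H^{1/(dL)}$ with $(q+1)^L\le H$, and pad with unused nodes. The error is $O(H^{-k/(dL)})=O(H^{-r})$. For the finitely many remaining $H$, use the zero network and enlarge $C_r$. $\blacksquare$

### D.2 The estimation rate

Since $a_n\to0$, the target is a uniform limit of networks. It inherits part 2 of Lemma D.1 directly, and part 1 by the Arzelà–Ascoli theorem. In particular, under (A) the assumption $a_n\to0$ forces $f_\star\in C^\infty$.

Fix $0<\gamma<\kappa$ and let $H=\lceil n^\gamma\rceil\le H_n$. Use part 2 with $r=2/\gamma$. For large $n$, both $f_\star$ and every member of $\mathcal N_{H_n}$ are within $1/n$ of some member of $\mathcal N_H\subseteq\mathcal N_{H_n}$. The net of Lemma A.2 for $\mathcal N_H$ is therefore a $2/n$-net for $\mathcal N_{H_n}$. With $g_n=\hat f_n-f_\star$, Lemma A.1 gives
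$$\|g_n\|^2=O_P(n^{2\gamma-1}\ln n).\tag{D.1}$$

### D.3 Derivatives

For $0<t\le1$, each $x\in\mathcal X$ is a vertex of a cube $I\subseteq\mathcal X$ of side $t$. Let $v$ be the Taylor polynomial of $g_n$ at $x$ of degree less than $k$, where $k\ge2$. Since $\|g_n\|_{C^k}\le2A_k$, we have $|g_n-v|\le Ct^k$ on $I$.

All norms on polynomials of degree less than $k$ are equivalent, and the density of $P$ is bounded below. Rescaling $I$ to the unit cube therefore gives
$$|v(x)|+t|\nabla v(x)|\le Ct^{-d/2}\|v\|_{L^2(I)}\le C\big(t^{-d/2}\|g_n\|+t^k\big).$$
As $v$ and $g_n$ agree to first order at $x$,
$$\|g_n\|_{C^1}\le C\big(t^{-1-d/2}\|g_n\|+t^{k-1}\big).$$
Take $t=n^{-\gamma}$ and $k\ge1+1/\gamma$. By (D.1), $\|g_n\|_{C^1}=O_P(n^{-1/2+(3+d/2)\gamma})$. Since $\gamma$ can be arbitrarily small, (4) follows.

The first term of (1) gives $U_n\ge C'n^{\kappa-1/2}$, so $\|g_n\|_{C^1}=o_P(U_n)$. Under the null, $\partial_jf_\star\equiv0$, and both $\mathcal T[\hat f_n]$ and $\mathcal T_n[\hat f_n]$ are at most $\|g_n\|_{C^1}^2$. This proves conclusion 1. Under the alternative, (4) and the law of large numbers give $\mathcal T_n[\hat f_n]\to\mathcal T[f_\star]>0$ in probability. This proves conclusion 2. $\blacksquare$

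## Additional theorems

None of the following is used for Theorem 3.1.

**Sobolev embedding and multiplication** (Adams and Fournier, 2003). For an integer $s>d/2+1$, the space $H^s((-1,1)^d)$ embeds compactly in $C^1([-1,1]^d)$, and $\|uv\|_{H^s}\le C\|u\|_{H^s}\|v\|_{H^s}$.

**Hilbert space central limit theorem** (Ledoux and Talagrand, 1991, Chapter 10). Let $\xi_i$ be i.i.d. centered elements of a separable Hilbert space with finite second moment. Then $n^{-1/2}\sum_{i\le n}\xi_i$ converges in distribution to the centered Gaussian element with the same covariance.

**Uniqueness of the maximum** (Kim and Pollard, 1990, Lemma 2.6). Let a Gaussian process on a compact metric space have continuous paths and increments of positive variance between distinct points. Almost surely, it attains its maximum at only one point.

**Carathéodory's theorem.** A convex combination of vectors in a $q$-dimensional real space is a convex combination of at most $q+1$ of them.

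## References

Adams, R. and Fournier, J. (2003). *Sobolev Spaces*, 2nd ed. Academic Press.

Barron, A. (1994). Approximation and estimation bounds for artificial neural networks. *Machine Learning* 14, 115–133.

Cucker, F. and Smale, S. (2002). On the mathematical foundations of learning. *Bulletin of the AMS* 39, 1–49.

Fallahgoul, H., Franstianto, V. and Lin, X. Asset pricing with neural networks: Significance tests. Working paper, Monash University.

Farrell, M., Liang, T. and Misra, S. (2021). Deep neural networks for estimation and inference. *Econometrica* 89, 181–213.

Horel, E. and Giesecke, K. (2020). Significance tests for neural networks. *Journal of Machine Learning Research* 21(227), 1–29.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Annals of Statistics* 18, 191–219.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. arXiv:1502.06134.

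Maiorov, V. and Pinkus, A. (1999). Lower bounds for approximation by MLP neural networks. *Neurocomputing* 25, 81–91.

Ou, W. and Bölcskei, H. (2024). Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression. arXiv:2410.06378.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Annals of Statistics* 48, 1875–1897.

van Erven, T., Grünwald, P., Mehta, N., Reid, M. and Williamson, R. (2015). Fast rates in statistical and online learning. *Journal of Machine Learning Research* 16, 1793–1861.

Wang, H.-Y., Wang, M. and Ziyin, L. (2026). Width-independent compressibility of deep neural networks. arXiv:2608.21752.
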